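\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\DeclareMathOperator{\diff}{diff}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\title{Asymptotic Strong Duality for Lagrangian QUBO Relaxations on Sparse Random Graphs with Positive Semidefinite Edge Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We prove an asymptotic Farkas lemma for binary quadratic programs on sparse random graphs. The programs are built from a fixed number of independent random graphs on $n$ vertices, each with edge probabilities that are $O(1/n)$ and form a positive semidefinite matrix. A constraint is an upper bound on a nonnegative combination of induced edge counts plus a linear function, with bounded coefficients fixed in advance. For fixed $\delta>0$ and large $n$, there may be $\exp(cn)$ constraints. With high probability, a multiplier method either finds one binary vector that violates no constraint by more than $\delta n$, or finds a Lagrangian certificate of infeasibility. It makes $O(\delta^{-2})$ calls to an unconstrained solver with sufficiently small additive error of order $\delta^2n$, and it adds no variables or couplers. In particular, the Lagrangian relaxation of the sparsest $k$-subgraph problem on $G(n,d/n)$ has duality gap $o(n)$ for all $k$ at once, although it is inexact for linearly many $k$. For block models we prove a converse: the gap is $o(n)$ for all class proportions, degree scalings and class-dependent linear terms if and only if the block matrix is positive semidefinite. The proofs give no rate in $n$.
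\end{abstract}

{\small\noindent\textbf{Math. Subj. Class. (2020):} 90C27, 90C46, 05C80}

\section{Introduction}

\subsection{Motivation and related work}

The sparsest $k$-subgraph (SkS) problem asks for the least number $m_k$ of edges induced by $k$ vertices of a graph. To pass it to an annealer, one must turn it into a Quadratic Unconstrained Binary Optimization (QUBO) problem. A large quadratic penalty on the cardinality is exact, but it couples every pair of variables. A Lagrange multiplier keeps the instance sparse, but it only sees the lower convex envelope of the sequence $(m_k)$.

Bihani, Ku\v{z}el, Povh and Pucher~\cite{BKPP} study this trade-off through the differences $\diff_k=m_k-m_{k-1}$. If these are nondecreasing, every sparsest $k$-subgraph minimizes the Lagrangian for some multiplier. If $\diff_k>\diff_{k+1}$, no multiplier produces cardinality $k$. They ask which classes of graphs have nondecreasing differences, and whether their methods extend to several linear and quadratic constraints. They also propose an iterative Lagrangian algorithm and note that their exactness results do not cover approximate solvers. Further conditions for exactness are given in~\cite{KKP}. Linear penalties on annealers were studied earlier by Ohzeki~\cite{Ohzeki} and by Mirkarimi et al.~\cite{Mirkarimi}, who observed that they work particularly well when the quadratic coefficients are nonnegative.

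The question behind this work is when constraints can be handled by multipliers alone. There are two classical answers. Convex programs have no duality gap under mild conditions. Programs that are sums of many small independent pieces, linked by few constraints, have a small gap by the Shapley--Folkman lemma~\cite{AE}. Neither answer applies to a supercritical sparse random graph: its adjacency matrix is indefinite, and it cannot be cut into small pieces cheaply. General multiplier methods such as~\cite{PST} do not settle the question either. They make the \emph{average} of the iterates nearly feasible, and that average is not binary.

We give a third answer. For sparse random instances with nonnegative quadratic terms, convexity of the \emph{expected} quadratic forms is enough to close the gap asymptotically. This is not because the instance is close to its expectation. At bounded average degree the two differ by order $n$, which is the order of the optimum itself.

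Our main tool is the interpolation method of Guerra and Toninelli~\cite{GT}, brought to sparse models by Franz and Leone~\cite{FL} and to combinatorial optima by Bayati, Gamarnik and Tetali~\cite{BGT}. The closest earlier work is that of Salez~\cite{Salez}. He formulates the method through a definiteness condition on edge increments and proves that the limit of a maximum is concave in the degree distribution. Lemmas~\ref{lem:compare} and~\ref{lem:limit} adapt these ideas. Interpolation with a prescribed magnetization or a bisection constraint appears in~\cite{GT2,Huang}, where it is used to prove that limits exist. Smoothing an optimization oracle by a random perturbation is familiar from online learning~\cite{KV}.

The new step combines two opposite convexity properties. The minimum of a QUBO problem is concave in its coefficients. By interpolation, it is also asymptotically convex in their \emph{empirical distribution}. After a random perturbation, a symmetric shift of the coefficients changes that distribution only to second order. Hence the dual function is asymptotically smooth, and a single iterate of the multiplier method is nearly feasible.

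\subsection{Our contribution and outline}

All results concern random graphs with edge probabilities $O(1/n)$. They hold with high probability, for fixed tolerances and large $n$.

\begin{itemize}
\item If the edge probabilities form positive semidefinite matrices, the minimum of a perturbed QUBO problem with bounded nonnegative edge weights is asymptotically smooth in its coefficients (Proposition~\ref{prop:smooth}).

\item Under the same assumption we prove an algorithmic Farkas lemma for up to $\exp(cn)$ constraints (Theorem~\ref{thm:main}), and deduce strong duality up to $\delta n$ in the objective and in each constraint (Corollary~\ref{cor:duality}). The coefficients are bounded and fixed in advance, and the quadratic parts are nonnegative combinations of boundedly many edge counts. This is the main result.

\item For SkS on $G(n,d/n)$, the sequence $\diff_k$ decreases at linearly many places (Proposition~\ref{prop:spider}). Nevertheless the duality gap is $o(n)$ for every $k$ (Theorem~\ref{thm:sks}).

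\item For block models with class-dependent linear terms, positive semidefiniteness is necessary and sufficient for an $o(n)$ gap at all class proportions and degree scalings (Theorem~\ref{thm:iff}). This answers an asymptotic version of the characterization question of~\cite{BKPP} for these models.

\item In the positive semidefinite case, the Lagrangian iteration of~\cite{BKPP}, with a small step and a small perturbation of the linear terms, reaches a nearly optimal set of nearly the target size. It does so with any solver of small enough additive error (Theorem~\ref{thm:lria}).
\end{itemize}

Section~\ref{sec:unconstrained} treats unconstrained problems, Section~\ref{sec:constrained} treats general constraints, and Section~\ref{sec:sks} treats SkS.

\subsection{Terminology and notation}

Graphs have vertex set $\{1,\dots,n\}$, and $e$ is the all-ones vector. For a graph $G$ with adjacency matrix $A$ and $x\in\{0,1\}^n$, the number of edges induced by $x$ is $Q_G(x)=\frac12x^TAx$. A \emph{$t$-minimizer} of a function on $\{0,1\}^n$ is a point whose value exceeds the minimum by at most $t$. For matrices, $\|\cdot\|$ is the operator norm.

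Throughout, $d\ge1$ is fixed unless stated otherwise. For a symmetric $W\in[0,d]^{n\times n}$ with $n\ge d$, the random graph $G(W)$ contains each edge $uv$, $u\ne v$, independently with probability $W_{uv}/n$. We call $W$ \emph{$d$-admissible} if it is also positive semidefinite. For example, $W=d\,ee^T$ gives $G(n,d/n)$. The diagonal of $W$ does not affect $G(W)$.

\section{Unconstrained quadratic binary optimization on sparse random graphs}\label{sec:unconstrained}

Fix an integer $r\ge1$ and a number $K\ge1$. Each vertex $v$ carries a \emph{mark}
\[
z_v=(h_v,\alpha_v^1,\dots,\alpha_v^r,\beta_v^1,\dots,\beta_v^r)\in Z_K:=[-K,K]\times[0,K]^{2r}.
\]
Given multigraphs $G_1,\dots,G_r$, possibly with loops, define
\begin{align*}
c^a_{uv}(x)&=\min\{\alpha^a_u,\alpha^a_v\}\,x_ux_v+\min\{\beta^a_u,\beta^a_v\}\,(1-x_u)(1-x_v),\\
H_z(x)&=\sum_v h_vx_v+\sum_{a=1}^r\ \sum_{uv\in E(G_a)}c^a_{uv}(x),
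\end{align*}
and consider the problem
\begin{align}\tag{QUBO}
M(z)=\min\{H_z(x)\mid x\in\{0,1\}^n\}.
\end{align}
Adding one edge increases $M(z)$ by an amount in $[0,K]$.

For interpolation we use a Poisson model. Let $\mathbf W=(W_1,\dots,W_r)$ be symmetric nonnegative matrices. For each $a$ and each ordered pair $(u,v)$, including $u=v$, put an independent Poisson number of copies of $uv$ into $G_a$, with mean $(W_a)_{uv}/(2n)$. Let $\varphi_{\mathbf W}(z)$ be the expectation of $M(z)$ in this model.

We give marks the norm $\|(h,\alpha,\beta)\|_*=|h|+d\|\alpha\|_1+d\|\beta\|_1$. If all entries of $\mathbf W$ are at most $d$, each vertex meets at most $d$ edges of $G_a$ in expectation. Hence
\begin{align}\label{eq:lip}
|\varphi_{\mathbf W}(z)-\varphi_{\mathbf W}(z')|\le\sum_v\|z_v-z'_v\|_*.
\end{align}
The same bound holds for the expectation of $M(z)$ over the simple graphs $G(W_a)$.

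\subsection{Comparison of edge probabilities}

We first show that the expected minimum is monotone in the semidefinite order.

\begin{lem}\label{lem:compare}
Let $\theta\ge0$, and let $\mathbf W,\mathbf W'$ consist of symmetric nonnegative matrices such that $W'_a-W_a+\theta nI\succeq0$ for all $a$. Then, for all $z\in Z_K^n$,
\[
\varphi_{\mathbf W'}(z)\ge\varphi_{\mathbf W}(z)-\tfrac12rK\theta n.
\]
\end{lem}

\begin{proof}
Fix the multigraphs and let $\Delta^a_{uv}$ be the increase in $M(z)$ when $uv$ is added to $G_a$. With $D(x)=H_z(x)-M(z)$ we have
\[
\Delta^a_{uv}=\min_x\big(D(x)+c^a_{uv}(x)\big)=\int_0^K\prod_{x\in\{0,1\}^n}\mathbf 1\big[D(x)+c^a_{uv}(x)>t\big]\,dt.
\]
Regard each factor as a matrix indexed by $(u,v)$. If $D(x)>t$, it is $ee^T$. Otherwise it is $ff^T+gg^T$, where
\[
f_u=\mathbf 1[x_u=1,\ \alpha^a_u>t-D(x)],\qquad g_u=\mathbf 1[x_u=0,\ \beta^a_u>t-D(x)].
\]
By the Schur product theorem, $\Delta^a\succeq0$. Also $\tr\Delta^a\le Kn$.

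Let $\mathbf W(s)=(1-s)\mathbf W+s\mathbf W'$. Differentiating with respect to the Poisson means gives
\[
\frac{d}{ds}\varphi_{\mathbf W(s)}(z)=\frac1{2n}\sum_a\E\tr\big((W'_a-W_a)\Delta^a\big)\ge-\frac{\theta}{2}\sum_a\E\tr\Delta^a\ge-\tfrac12rK\theta n.
\]
Integrate over $s\in[0,1]$.
\end{proof}

Thus matrices that are close in operator norm give nearly the same expected minimum. The next lemma, a standard form of weak regularity~\cite{FK}, lets us pass to boundedly many vertex classes.

\begin{lem}\label{lem:partition}
For every $\theta>0$ there is $q=q(d,r,\theta)$ with the following property. For any $d$-admissible $W_1,\dots,W_r$, there are a partition of the vertices into at most $q$ classes and $d$-admissible matrices $\overline W_a$, constant on each product of two classes, such that $\|W_a-\overline W_a\|\le\theta n$.
\end{lem}

\begin{proof}
Fix an orthonormal eigenbasis of each $W_a$. Since $W_a\succeq0$ and $\tr W_a\le dn$, at most $4d/\theta$ eigenvalues exceed $\theta n/4$. If $f$ is a corresponding basis vector, then $|(W_af)_v|\le d\sqrt n$, so $\sqrt n\,|f_v|\le4d/\theta$. We can therefore split the vertices into at most $q(d,r,\theta)$ classes on which every such $\sqrt n f$ varies by at most $\theta/(4d)$.

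Let $\Pi$ be the orthogonal projection that averages over classes, and put $\overline W_a=\Pi W_a\Pi$. This matrix is $d$-admissible. Each vector $f$ above satisfies $\|(I-\Pi)f\|_2\le\theta/(4d)$. Consequently
\[
\|W_a-\overline W_a\|\le2\|(I-\Pi)W_a\|\le2\Big(\frac{\theta n}4+\frac{\theta}{4d}\tr W_a\Big)\le\theta n.\qedhere
\]
\end{proof}

\subsection{Convexity in the distribution of the coefficients}

Fix positive semidefinite matrices $B_1,\dots,B_r\in[0,d]^{q\times q}$ and let $Y=\{1,\dots,q\}\times Z_K$. A list $y\in Y^n$ gives each vertex a class $t_v$ and a mark $z_v$. Write $\varphi(y)=\varphi_{\mathbf W}(z)$, where $(W_a)_{uv}=(B_a)_{t_ut_v}$, and let $\nu_y$ be the empirical measure of $y$.

\begin{lem}\label{lem:limit}
There is a function $\Phi$ on the probability measures on $Y$ such that
\begin{itemize}
\item[(i)] $\varphi(y)/n\to\Phi(\nu)$ along every sequence of lists with $n\to\infty$ and $\nu_y\to\nu$ weakly;
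\item[(ii)] $\Phi\big(\frac12(\nu+\nu')\big)\le\frac12\big(\Phi(\nu)+\Phi(\nu')\big)$.
\end{itemize}
\end{lem}

\begin{proof}
Let $y$ be the concatenation of lists $y^1,y^2$ of lengths $n_1,n_2$, and let $n=n_1+n_2$. The disjoint union of the models for $y^1$ and $y^2$ is a Poisson model on $n$ vertices. Its matrices $W'_a$ equal $(n/n_j)W_a$ inside part $j$ and vanish between the parts. Let $\chi$ equal $1/n_1$ on the first part and $-1/n_2$ on the second. Then
\[
W'_a-W_a=n_1n_2\,W_a\circ\chi\chi^T\succeq0,
\]
where $\circ$ is the entrywise product. Lemma~\ref{lem:compare} gives
\begin{align}\label{eq:subadd}
\varphi(y)\le\varphi(y^1)+\varphi(y^2).
\end{align}

Deleting all edges at one vertex lowers the expected minimum by an amount in $[0,rKd]$. Hence changing one class changes $\varphi$ by at most $rKd$. Give $Y$ the metric $\|z-z'\|_*+rKd\,\mathbf 1[t\ne t']$, and let $\mathcal W$ be the corresponding $1$-Wasserstein distance. It metrizes weak convergence, since $Y$ is compact. Between empirical measures of lists of equal length, an optimal transport is given by a permutation. As $\varphi$ is invariant under permutations, \eqref{eq:lip} yields
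\begin{align}\label{eq:wass}
|\varphi(y)-\varphi(y')|\le n\,\mathcal W(\nu_y,\nu_{y'})\qquad(y,y'\in Y^n).
\end{align}
Also $|\varphi(y)|\le K(1+rd)n$.

Now take a sequence as in (i) and fix any list $y'$ of length $m$. Compare $y$ with $\lfloor n/m\rfloor$ copies of $y'$, padded by fewer than $m$ entries. By \eqref{eq:subadd} and \eqref{eq:wass},
\[
\limsup\frac{\varphi(y)}n\le\frac{\varphi(y')}m+\mathcal W(\nu,\nu_{y'}).
\]
Let $y'$ run through any sequence with $m\to\infty$ and $\nu_{y'}\to\nu$. We get $\limsup\varphi(y)/n\le\liminf\varphi(y')/m$. So the limit exists and depends only on $\nu$, which proves (i). For (ii), apply \eqref{eq:subadd} to lists of equal length whose empirical measures tend to $\nu$ and $\nu'$.
\end{proof}

\subsection{Smoothness of the perturbed minimum}

Let $J$ be a nonempty subset of the $2r+1$ coordinates of a mark. We regard $\mathbb R^J$ as a subspace of $\mathbb R^{2r+1}$. Shifting a uniform distribution by a random sign changes it only to second order.

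\begin{lem}\label{lem:shift}
Let $U$ be uniform on $[0,\varepsilon]^J$, let $\sigma$ be an independent uniform sign, and let $w\in\mathbb R^J$. Then $U+\sigma w$ can be coupled with a copy $U'$ of $U$ so that
\[
\E\|U+\sigma w-U'\|_*\le\|w\|_*\|w\|_1/\varepsilon.
\]
\end{lem}

\begin{proof}
Let $f$ be $1$-Lipschitz for $\|\cdot\|_*$ and put $g(w)=\E f(U+w)$. For $j\in J$, the derivative $\partial_jg(w)$ is $1/\varepsilon$ times the difference of the averages of $f$ over two opposite faces of $w+[0,\varepsilon]^J$. It is therefore $(2/\varepsilon)$-Lipschitz for $\|\cdot\|_*$. Hence
\[
|\E f(U+\sigma w)-\E f(U)|=\frac12\left|\int_0^1w^T\big(\nabla g(tw)-\nabla g(-tw)\big)\,dt\right|\le\frac{\|w\|_*\|w\|_1}{\varepsilon}.
\]
The claim follows from Kantorovich--Rubinstein duality.
\end{proof}

\begin{prop}\label{prop:smooth}
For all $d,r,K$ and $\theta>0$ there are $c>0$ and $n_0$ such that the following holds for $n\ge n_0$. Let $G_a=G(W_a)$, $a=1,\dots,r$, be independent, with each $W_a$ $d$-admissible. Let $0<\varepsilon\le1$, and let $\xi_1,\dots,\xi_n$ be uniform on $[0,\varepsilon]^J$, independently of each other and of the graphs. Let $z_v\in\mathbb R^{2r+1}$ and $w_v\in\mathbb R^J$ be deterministic, with $z_v\pm w_v+[0,\varepsilon]^J\subseteq Z_K$. Then, with probability at least $1-\exp(-cn)$,
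\[
M(z+w+\xi)+M(z-w+\xi)-2M(z+\xi)\ge-\frac2\varepsilon\sum_v\|w_v\|_*\|w_v\|_1-\theta n.
\]
\end{prop}

\begin{proof}
Put $S=\varepsilon^{-1}\sum_v\|w_v\|_*\|w_v\|_1$ and $\psi(z)=\E_\xi\,\varphi_{\mathbf W}(z+\xi)$. We first prove that, for large $n$ and uniformly in the data,
\begin{align}\label{eq:mean}
\psi(z+w)+\psi(z-w)-2\psi(z)\ge-2S-\theta n/2.
\end{align}

Suppose that \eqref{eq:mean} fails along a sequence with $n\to\infty$. Apply Lemma~\ref{lem:partition} with $\theta/(8rK)$ in place of $\theta$. By Lemma~\ref{lem:compare}, replacing each $W_a$ by $\overline W_a$ changes the left side of \eqref{eq:mean} by at most $\theta n/4$. Pass to a subsequence on which the number of classes is constant and the matrices of block values converge. Their limits $B_a$ are positive semidefinite. Replacing the block values by their limits costs $o(n)$, again by Lemma~\ref{lem:compare}. To reach a contradiction, it now suffices to prove \eqref{eq:mean} with $o(n)$ in place of $\theta n/2$ in the setting of Lemma~\ref{lem:limit}.

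We keep the classes fixed and omit them from the notation. Along a further subsequence, the expected empirical measures of the lists $z+w+\xi$ and $z-w+\xi$ converge to measures $\nu_+$ and $\nu_-$ on $Y$. Let $\sigma_v$ be independent uniform signs, and write $\sigma w=(\sigma_vw_v)_v$. The expected empirical measure of $z+\sigma w+\xi$ converges to $\frac12(\nu_++\nu_-)$. Each of the three lists has independent entries, so its empirical measure converges in probability to the same limit as its expectation. Lemma~\ref{lem:limit} and bounded convergence give
\[
\E\varphi(z+\sigma w+\xi)\le\tfrac12\big(\psi(z+w)+\psi(z-w)\big)+o(n).
\]
On the other hand, apply Lemma~\ref{lem:shift} independently at each vertex. By \eqref{eq:lip},
\[
\psi(z)\le\E\varphi(z+\sigma w+\xi)+S.
\]
These two inequalities give the contradiction, and \eqref{eq:mean} follows.

It remains to show that $|M(z'+\xi)-\psi(z')|\le\theta n/8$ for $z'\in\{z,z\pm w\}$, except with exponentially small probability. A Bernoulli and a Poisson variable of mean $p$ can be coupled with expected absolute difference at most $p^2$. Each Poisson multigraph has at most $d/2$ loops in expectation. Hence $|\E M(z'+\xi)-\psi(z')|\le rKd^2$.

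Given $\xi$, expose the possible edges one at a time. The resulting martingale has increments at most $K$ and total conditional variance at most $K^2rdn/2$. By Freedman's inequality~\cite{Freedman}, $M(z'+\xi)$ is within $\theta n/20$ of $\E[M(z'+\xi)\mid\xi]$, except with probability $\exp(-\Omega(n))$. By \eqref{eq:lip}, this conditional expectation changes by at most $1+2rd$ when one $\xi_v$ changes. By Azuma's inequality, it is within $\theta n/20$ of its mean, except with probability $\exp(-\Omega(n))$. All constants depend only on $d,r,K,\theta$.
\end{proof}

\section{Constrained quadratic binary optimization}\label{sec:constrained}

Consider a system of constraints $g_i(x)\le0$, $i=1,\dots,N$, on $x\in\{0,1\}^n$, where
\begin{align}\label{eq:constraints}
g_i(x)=b_i+h_i^Tx+\sum_{a=1}^r\big(\alpha_{ia}Q_{G_a}(x)+\beta_{ia}Q_{G_a}(e-x)\big)
\end{align}
with $b_i\in\mathbb R$, $h_i\in[-1,1]^n$ and $\alpha_{ia},\beta_{ia}\in[0,1]$. This form includes linear equations and inequalities, upper bounds on induced edges, and lower bounds on cuts and on covered edges. A \emph{Lagrangian certificate} is a vector $\lambda\in\mathbb R^N_{\ge0}$ such that
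\[
\min\Big\{\sum_i\lambda_ig_i(x)\ \Big|\ x\in\{0,1\}^n\Big\}>0.
\]
If a certificate exists, the system has no solution.

For a tolerance $0<\delta\le1$, set
\[
\kappa=d(2r+1)^2,\quad s=\frac{\delta}{8\kappa},\quad\eta=\kappa s^2=\frac{\delta^2}{64\kappa},\quad C_0=2+2rd,\quad T=\Big\lfloor\frac{2C_0}{s\delta}\Big\rfloor+1.
\]
Thus $T=O(r^3d^2\delta^{-2})$. Algorithm~\ref{alg:main} draws one random QUBO objective $R$ on the given graphs and then repeatedly raises the multiplier of a violated constraint. Its QUBO problems have couplers only on the edges of $G_1,\dots,G_r$, and the coupler strengths are bounded independently of $n$ and $N$.

\begin{algorithm}[ht]
\caption{Perturbed Lagrangian iterative algorithm for the system \eqref{eq:constraints}}\label{alg:main}
\begin{algorithmic}[1]
\Require Graphs $G_1,\dots,G_r$, constraints $g_1,\dots,g_N$, tolerance $\delta$
\State Draw marks $\zeta$ with all coordinates independent and uniform on $[1,2]$
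\State $R\gets H_\zeta$, $\lambda\gets0$
\For{$t=1,\dots,T$}
\State $x\gets$ any $\eta n$-minimizer of $R+\sum_i\lambda_ig_i$
\If{$g_i(x)\le\delta n$ for all $i$}
\State \Return $x$
\EndIf
\State Choose any $i$ with $g_i(x)>\delta n$ and set $\lambda_i\gets\lambda_i+s$
\EndFor
\State \Return $\lambda$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
For all $d,r$ and $0<\delta\le1$ there are $c>0$ and $n_0$ such that the following holds for $n\ge n_0$. Fix $d$-admissible matrices $W_1,\dots,W_r$ and the coefficients $h_i,\alpha_{ia},\beta_{ia}$ of $N\le\exp(cn)$ constraints of the form \eqref{eq:constraints}. Let $G_a=G(W_a)$ be independent. With probability at least $1-\exp(-cn)$ over the graphs and $\zeta$, for all $b\in\mathbb R^N$ and all choices made during the run, Algorithm~\ref{alg:main} returns either
\begin{itemize}
\item[(i)] a vector $x\in\{0,1\}^n$ with $g_i(x)\le\delta n$ for every $i$, or
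\item[(ii)] a Lagrangian certificate.
\end{itemize}
\end{thm}

\begin{proof}
For $\lambda\in\mathbb R^N$ let
\[
F(\lambda)=\min_x\Big(R(x)+\sum_i\lambda_ig_i(x)\Big).
\]
Define marks $z^i_v=((h_i)_v,\alpha_{i1},\dots,\alpha_{ir},\beta_{i1},\dots,\beta_{ir})$. Their last $2r$ coordinates do not depend on $v$, so adding them commutes with the minima in $c^a_{uv}$. Therefore
\[
F(\lambda)=\lambda^Tb+M\Big(\zeta+\sum_i\lambda_iz^i\Big).
\]

Call $\lambda$ \emph{reachable} if it is a sum of at most $T-1$ vectors $s\mathbf 1_j$, where $\mathbf 1_j$ is the $j$th unit vector. For reachable $\lambda$ and any $i$, the marks belonging to $\lambda\pm s\mathbf 1_i$ lie in $Z_K$ with $K=2+Ts$. In particular, their last $2r$ coordinates are at least $1-s>0$.

Apply Proposition~\ref{prop:smooth} with $J$ the set of all coordinates, $\varepsilon=1$, $\theta=\eta$ and $w=sz^i$. Here $\xi$ is obtained by subtracting $1$ from every coordinate of $\zeta$. Since $\|w_v\|_*\|w_v\|_1\le\kappa s^2=\eta$, we get
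\begin{align}\label{eq:second}
F(\lambda+s\mathbf 1_i)+F(\lambda-s\mathbf 1_i)-2F(\lambda)\ge-3\eta n,
\end{align}
except with probability $\exp(-c'n)$, where $c'=c'(d,r,\delta)>0$. The left side of \eqref{eq:second} does not depend on $b$. There are at most $(N+1)^T$ pairs $(\lambda,i)$. By Chernoff's inequality, also $|E(G_a)|\le dn$ for all $a$, except with exponentially small probability. If $c$ is small enough, all these events hold together with probability at least $1-\exp(-cn)$. Assume that they do. Then $0\le R(x)\le C_0n$ for all $x$.

Consider an iteration that raises $\lambda_i$. Its vector $x$ is an $\eta n$-minimizer with $g_i(x)>\delta n$. Evaluating the objective for $\lambda-s\mathbf 1_i$ at $x$ gives
\[
F(\lambda-s\mathbf 1_i)\le F(\lambda)+\eta n-s\delta n.
\]
Together with \eqref{eq:second} and $4\eta=s\delta/2$, this yields
\[
F(\lambda+s\mathbf 1_i)\ge F(\lambda)+s\delta n-4\eta n=F(\lambda)+\tfrac12s\delta n.
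\]
We have $F(0)\ge0$. If the algorithm never returns a vector $x$, its final multiplier therefore satisfies $F(\lambda)\ge Ts\delta n/2>C_0n$. For every $x$,
\[
\sum_i\lambda_ig_i(x)\ge F(\lambda)-R(x)>0,
\]
so $\lambda$ is a Lagrangian certificate.
\end{proof}

Now let $g_0$ be an objective of the form \eqref{eq:constraints}. The Lagrangian bound for minimizing $g_0$ subject to $g_1,\dots,g_N\le0$ is
\[
L=\sup_{\lambda\ge0}\ \min_{x\in\{0,1\}^n}\Big(g_0(x)+\sum_{i=1}^N\lambda_ig_i(x)\Big).
\]
This definition involves no perturbation. Every feasible $x$ has $g_0(x)\ge L$, and Theorem~\ref{thm:main} gives an approximate converse.

\begin{cor}\label{cor:duality}
Suppose that the $N+1$ functions $g_0,\dots,g_N$ satisfy the assumptions of Theorem~\ref{thm:main}. With probability at least $1-\exp(-cn)$, for all $b_0,\dots,b_N$ such that $L<\infty$, there is $x\in\{0,1\}^n$ with
\[
g_0(x)\le L+\delta n\qquad\text{and}\qquad g_i(x)\le\delta n\quad(i=1,\dots,N).
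\]
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:main} to $g_0-L,g_1,\dots,g_N$. This is allowed although $L$ is random, because the theorem holds for all constant terms at once. Suppose that $(\lambda_0,\lambda)$ is a certificate. If $\lambda_0>0$, the multiplier $\lambda/\lambda_0$ gives a bound larger than $L$. If $\lambda_0=0$, large multiples of $\lambda$ give $L=\infty$. Both cases are impossible, so outcome (i) occurs.
\end{proof}

An exponential bound on $N$ is necessary. Take the $2^n$ linear constraints $g_y(x)=n/2-\|x-y\|_1\le0$, one for each $y\in\{0,1\}^n$. Since $g_y(x)+g_y(e-x)=0$, there is no certificate. Yet $g_x(x)=n/2$ for every $x$.

\section{The sparsest $k$-subgraph problem}\label{sec:sks}

We now take one graph $G$ and write $Q=Q_G$. For a linear term $h\in\mathbb R^n$ and $0\le k\le n$, let
\begin{align}
m_k(h)&=\min\{Q(x)+h^Tx\mid e^Tx=k,\ x\in\{0,1\}^n\},\tag{SkS}\\
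L_k(h)&=\max_{\lambda\in\mathbb R}\ \min\{Q(x)+h^Tx+\lambda(k-e^Tx)\mid x\in\{0,1\}^n\}.\tag{SkS-L}
\end{align}
The sequence $L_k(h)$ is the lower convex envelope of $m_k(h)$, and $m_k(h)-L_k(h)\ge0$ is the \emph{duality gap}. We omit $h$ when $h=0$.

\subsection{Lagrangian and augmented Lagrangian relaxations}

The monotonicity condition of~\cite{BKPP} fails on sparse random graphs, and so does exactness.

\begin{prop}\label{prop:spider}
For every fixed $d>0$ there is $c>0$ such that, with probability tending to one, $G(n,d/n)$ has at least $cn$ values of $k$ with $\diff_k>\diff_{k+1}$ and $m_k\ge L_k+\frac12$.
\end{prop}

\begin{proof}
Let $S$ be the tree obtained from $K_{1,3}$ by subdividing each edge once. Its sequence $(m_0,\dots,m_7)$ is $(0,0,0,0,0,2,3,6)$. Hence $Q(x)-\frac32e^Tx$ is minimized on $S$ by a set of size $4$ and by a set of size $6$. With probability tending to one, $G(n,d/n)$ has $\ell\ge cn$ components isomorphic to $S$~\cite{ER}.

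Take a minimizer of $Q(x)-\frac32e^Tx$ on the whole graph that uses four vertices in each such component, and let $k_0$ be its size. Switching the components one at a time gives minimizers of sizes $k_0+2j$ for $0\le j\le\ell$. For $k=k_0+2j+1$ with $0\le j<\ell$, it follows that $m_{k+1}=m_{k-1}+3$ and $L_k=m_{k-1}+\frac32$. Since $m_k\ge L_k$ is an integer, $\diff_k\ge2$ and $\diff_{k+1}\le1$.
\end{proof}

To correct small errors in the cardinality we use a standard estimate. Put $\omega(\delta)=\delta\,(2d+2+\ln(1/\delta))$, which tends to zero with $\delta$.

\begin{lem}\label{lem:repair}
Let $W\in[0,d]^{n\times n}$ be symmetric and let $0<\delta\le1$. With probability at least $1-\exp(-\delta n)$, every set of at most $\delta n$ vertices meets at most $\omega(\delta)n$ edges of $G(W)$.
\end{lem}

\begin{proof}
For a fixed set, the number $X$ of such edges is a sum of independent Bernoulli variables with $\E X\le d\delta n$. Thus $\E\exp(X)\le\exp(2d\delta n)$. There are at most $\exp(\delta n(1+\ln(1/\delta)))$ sets. Apply Markov's inequality and a union bound.
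\end{proof}

\begin{thm}\label{thm:sks}
For all $d\ge1$ and $\gamma>0$ there are $c>0$ and $n_0$ such that the following holds for $n\ge n_0$. If $W$ is $d$-admissible and $h\in[-d,d]^n$ is fixed, then with probability at least $1-\exp(-cn)$ the graph $G(W)$ satisfies
\[
m_k(h)-L_k(h)\le\gamma n\qquad\text{for all }0\le k\le n.
\]
\end{thm}

\begin{proof}
Choose $0<\delta\le1$ with $2d\delta+\omega(\delta)\le\gamma$. Apply Corollary~\ref{cor:duality} to
\[
g_0(x)=(Q(x)+h^Tx)/d,\qquad g_1(x)=k-e^Tx,\qquad g_2(x)=e^Tx-k.
\]
Only the constant terms depend on $k$. So for every $k$ there is $x$ with $|e^Tx-k|\le\delta n$ and $Q(x)+h^Tx\le L_k(h)+d\delta n$. Add or remove vertices until the size is $k$. By Lemma~\ref{lem:repair}, this raises the objective by at most $(\omega(\delta)+d\delta)n$.
\end{proof}

The theorem also bounds the quadratic penalty needed for approximate feasibility. Take $h=0$ and let $\lambda$ attain $L_k$. If $x$ minimizes the augmented Lagrangian
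\[
Q(x)+\lambda(k-e^Tx)+\frac\mu2(e^Tx-k)^2,
\]
then $x$ induces a sparsest subgraph of its own size, and $\frac\mu2(e^Tx-k)^2\le m_k-L_k$. On the graphs of Theorem~\ref{thm:sks}, the penalty $\mu=1/n$ therefore already gives $e^Tx=k+o(n)$. For comparison, the penalty shown in~\cite{BKPP} to be exact on all graphs is $\mu=k$.

\subsection{Characterization of block models}

Let $B$ be a symmetric nonnegative $q\times q$ matrix. Let $\pi$ be a probability vector, possibly with zero entries, and let $D>0$. The block model $G(n,\pi,DB)$ has classes $V_i$ of sizes $\pi_in+O(1)$. Distinct vertices in $V_i$ and $V_j$ are joined independently with probability $DB_{ij}/n$. A \emph{class-dependent} linear term takes a value on each class that does not depend on $n$.

\begin{thm}\label{thm:iff}
The following are equivalent.
\begin{itemize}
\item[(i)] $B$ is positive semidefinite.
\item[(ii)] For every $\pi$, every $D>0$ and every class-dependent $h$, the graph $G(n,\pi,DB)$ satisfies $\max_k\big(m_k(h)-L_k(h)\big)/n\to0$ in probability.
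\end{itemize}
If (i) fails, there are $\pi$, $D$ and $h$ for which the gap at $k=\lfloor n/2\rfloor$ is at least $n$ with probability tending to one.
\end{thm}

\begin{proof}
Theorem~\ref{thm:sks}, with $d$ large enough, shows that (i) implies (ii).

Suppose that (i) fails. By giving proportion zero to the other classes and leaving them empty, we may pass to a minimal principal submatrix that is not positive semidefinite. So assume that all proper principal submatrices of $B$ are positive semidefinite. By interlacing, $B$ has exactly one negative eigenvalue. By minimality, a corresponding eigenvector $f$ has no zero entry. Hence
\begin{align}\label{eq:signs}
f_i(Bf)_i<0\qquad\text{for all }i.
\end{align}
This condition is open. Perturb and rescale $f$ so that \eqref{eq:signs} still holds, $e^Tf\ne0$ and $\|f\|_1=1$. Put $\pi_i=|f_i|$.

We claim that $\pm f$ are the only minimizers of $y^TBy$ on the box $\{y:|y_i|\le\pi_i\}$. Write $y=tf+y'$, where $t=y^TBf/f^TBf$, so that $f^TBy'=0$. Since $f^TBf<0$ and $B$ has only one negative eigenvalue, $y'^TBy'\ge0$. Thus $y^TBy\ge t^2f^TBf$. By \eqref{eq:signs},
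\[
|y^TBf|\le\sum_i|f_i|\,|(Bf)_i|=-f^TBf,
\]
with equality only for $y=\pm f$. So $|t|<1$ at every other point of the box, which proves the claim. As $e^Tf\ne0$, compactness gives $\gamma>0$ such that $y^TBy\ge f^TBf+\gamma$ for all $y$ in the box with $e^Ty=0$.

Let $D\ge1$ and put $h_v=-\frac D2(B\pi)_i$ for $v\in V_i$. For $x\in\{0,1\}^n$ define $y_i=\frac2n\sum_{v\in V_i}x_v-\pi_i$. A direct calculation gives, uniformly in $x$,
\[
\E Q(x)+h^Tx=\frac{Dn}8\big(y^TBy-\pi^TB\pi\big)+O(1).
\]
By Bernstein's inequality and a union bound over the $2^n$ vectors, there is $C=C(B)$ such that, with probability tending to one,
\begin{align}\label{eq:dev}
\max_x|Q(x)-\E Q(x)|\le C\sqrt D\,n.
\end{align}

Let $k=\lfloor n/2\rfloor$ and $A=\frac D8(f^TBf-\pi^TB\pi)$. Every $x$ of size $k$ has $e^Ty=O(1/n)$ and $|y_i|\le\pi_i+O(1/n)$. Therefore
\[
m_k(h)\ge\big(A+D\gamma/8-C\sqrt D-o(1)\big)n.
\]
There are also two vectors $x$ with $y=\pm f+O(1/n)$. Their sizes are $\frac n2(1\pm e^Tf)+O(1)$, one on each side of $k$. For every $\lambda$, one of them has $\lambda(k-e^Tx)\le0$. Therefore
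\[
L_k(h)\le\big(A+C\sqrt D+o(1)\big)n.
\]
It remains to choose $D$ with $D\gamma/8-2C\sqrt D>1$.
\end{proof}

For example, the bipartite matrix $B=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ fails the test. Estimate \eqref{eq:dev} also shows that the sign condition on the quadratic terms in \eqref{eq:constraints} is needed. On $G(n,D/n)$, the minimum of $-Q$ over sets of size $k$ is $-Dk^2/(2n)+O(\sqrt D\,n)$. The main term is strictly concave in $k$, so for large $D$ the densest $k$-subgraph problem has a gap of order $n$ at $k=\lfloor n/2\rfloor$.

\subsection{The Lagrangian relaxation iterative algorithm}

The Lagrangian algorithm of~\cite{BKPP} keeps all edge weights equal to one and changes a single multiplier in proportion to $k-e^Tx$. Without a perturbation, the cardinality returned by an exact solver can change by order $n$ at a single multiplier, as the proof of Proposition~\ref{prop:spider} shows. An arbitrarily small fixed perturbation of the linear terms prevents this.

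Let $0<\varepsilon,\delta\le1$. Draw $\xi_1,\dots,\xi_n$ uniformly from $[0,\varepsilon]$, independently of each other and of the graph, and put
\[
H^\lambda(x)=Q(x)+\xi^Tx-\lambda e^Tx,\qquad\eta'=\frac{\varepsilon\delta^2}{100},\qquad\Lambda=\frac{d+2}\delta+1.
\]
Starting from $\lambda=0$, compute any $\eta'n$-minimizer $x$ of $H^\lambda$. Stop if $|e^Tx-k|\le\delta n$. Otherwise set
\begin{align}\label{eq:update}
\lambda\gets\lambda+\frac{\varepsilon\delta}{5n}\,(k-e^Tx)
\end{align}
and repeat.

\begin{thm}\label{thm:lria}
For all $d,\varepsilon,\delta$ there are $c>0$ and $n_0$ such that, for $n\ge n_0$ and every $d$-admissible $W$, the following holds for $G(W)$ with probability at least $1-\exp(-cn)$.
\begin{itemize}
\item[(i)] If $\lambda,\lambda'\in[-\Lambda,\Lambda]$ and $x,x'$ are $\eta'n$-minimizers of $H^\lambda,H^{\lambda'}$, respectively, then
\[
|e^Tx-e^Tx'|\le\max\{\delta,\ 5|\lambda-\lambda'|/\varepsilon\}\,n.
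\]
\item[(ii)] For every $0\le k\le n$, iteration \eqref{eq:update} stops after at most $5(d+3)/(\varepsilon\delta^3)$ updates. Adding or removing any $|e^Tx-k|$ vertices to reach size $k$ then gives a set that induces at most $m_k+(2\varepsilon+\omega(\delta))n$ edges.
\end{itemize}
\end{thm}

\begin{proof}
The function $F(\lambda)=\min_xH^\lambda(x)$ is concave and $n$-Lipschitz. Apply Proposition~\ref{prop:smooth} with $r=1$, $K=\Lambda+3$, $\theta=\eta'/2$, $z_v=(-\lambda,1,0)$, $w_v=(t,0,0)$, and $J$ consisting of the first coordinate. Do this on a sufficiently fine grid of pairs $(\lambda,t)$, of size independent of $n$. Except with exponentially small probability,
\begin{align}\label{eq:grid}
F(\lambda+t)+F(\lambda-t)-2F(\lambda)\ge-\Big(\frac{2t^2}\varepsilon+\eta'\Big)n
\end{align}
for all $|\lambda|\le\Lambda+1$ and $0\le t\le1$. We also assume that $|E(G)|\le dn$ and that the conclusion of Lemma~\ref{lem:repair} holds.

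To prove (i), let $\lambda\le\lambda'$ and $t=\max\{\varepsilon\delta/5,\lambda'-\lambda\}$. The claim is trivial if $t>1$, so let $t\le1$. If $y$ is an $\eta'n$-minimizer of $H^\tau$, then $F(\tau\pm t)\le F(\tau)+\eta'n\mp t\,e^Ty$. For $\tau\in[\lambda,\lambda+t]$, concavity of $F$ turns this into
\[
F(\lambda-t)-F(\lambda)-\eta'n\ \le\ t\,e^Ty\ \le\ F(\lambda+t)-F(\lambda+2t)+\eta'n.
\]
Both $x$ and $x'$ satisfy these bounds. Apply \eqref{eq:grid} at $\lambda$ and at $\lambda+t$. Since $4\eta'\le t^2/\varepsilon$, we obtain
\[
t\,|e^Tx-e^Tx'|\le\Big(\frac{4t^2}\varepsilon+4\eta'\Big)n\le\frac{5t^2}\varepsilon\,n,
\]
which is (i).

For (ii), note that each update has length between $\varepsilon\delta^2/5$ and $\varepsilon\delta/5$. If $\lambda\ge(d+2)/\delta$, comparing $x$ with $e$ gives $\lambda(n-e^Tx)\le(d+2)n$. Then $e^Tx\ge k-\delta n$, and no upward update occurs. If $\lambda\le-1$, comparing $x$ with $0$ gives $e^Tx\le\eta'n\le\delta n$, and no downward update occurs. All iterates therefore lie in $[-\Lambda,\Lambda]$.

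By (i), consecutive cardinalities differ by at most $\delta n$. They cannot pass over the interval $[k-\delta n,k+\delta n]$, so all updates have the same sign. Their number is at most $5\Lambda/(\varepsilon\delta^2)\le5(d+3)/(\varepsilon\delta^3)$.

Let $j$ be the size of the final vector $x$. Comparing $x$ with a sparsest $j$-subgraph gives $Q(x)\le m_j+(\varepsilon+\eta')n\le m_j+2\varepsilon n$. If $j\le k$, then $m_j\le m_k$, and adding $k-j$ vertices creates at most $\omega(\delta)n$ edges. If $j>k$, then $m_j\le m_k+\omega(\delta)n$, and removing vertices creates no edges.
\end{proof}

\section{Conclusions}

On sparse random graphs, monotonicity of $\diff_k$ fails at linearly many places, yet the Lagrangian relaxation can still be asymptotically tight. For block models with linear terms, tightness at all proportions and degree scalings is decided by the convexity of the expected quadratic form. Under that condition, multipliers also handle exponentially many constraints of the form \eqref{eq:constraints}, up to any fixed tolerance. They need only a bounded number of approximate QUBO calls on the original graphs.

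The results have three limitations. First, the threshold $n_0$ comes from compactness, and the proof gives no bound on it. It would be interesting to know whether the gap on $G(n,d/n)$ is at most $n^{1-c}$. Second, the algorithms are reductions: they assume a solver with small additive error, and we do not show that an annealer achieves this error efficiently. Third, the edge probabilities must be $O(1/n)$, so the theorems do not cover the dense or hardware graphs used in the experiments of~\cite{BKPP}. We do not know whether Theorem~\ref{thm:main} holds for all positive semidefinite probability matrices with bounded row sums and entries tending to zero. We also leave open an exact description of the individual graphs with nondecreasing $\diff_k$.

\end{document}
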